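# Lower Bounds for Conic Formulations of $C^{1,1}(\mathbb R^d)$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares regression over functions with a Lipschitz gradient is a finite-dimensional convex program, with one constraint for each ordered pair of the $n$ design points. Gustafson, Hirn, Mohammed, Narayanan and Xu (2018) solve it by a cutting-plane method and leave open the study of self-concordant barriers for its constraint set.

We show that the quadratic number of constraints cannot be avoided, even with auxiliary variables and arbitrary convex cones. For **every** set of $n$ points in dimension $d\ge3$, the barrier parameters of the cones in any formulation of the constraint set satisfy $\sum_\alpha\nu_\alpha^2\ge\lfloor n^2/4\rfloor-1$. This is sharp up to a constant. For random designs, a quadratic bound persists when the gradients are eliminated and the Lipschitz bound is relaxed by a factor $1+cn^{-8}$. Finally, relaxing it by a factor $1+\varepsilon$ allows $O(n\varepsilon^{-d})$ cones of bounded dimension, and we prove that the exponent must grow linearly with $d$.

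## 1 Introduction

A smoothness assumption is often imposed on a regression function by bounding a seminorm. Given a set $E\subset\mathbb R^d$ of $n$ points and responses $y(a)$, Gustafson et al. (2018) study the estimator

$$\widehat f\in\operatorname*{arg\,min}_f\ \frac1n\sum_{a\in E}|f(a)-y(a)|^2\quad\text{subject to}\quad\operatorname{Lip}(\nabla f)\le M.$$

By results of Wells (1973) and Le Gruyer (2009), the constraint amounts to $n(n-1)$ convex inequalities in the $(d+1)n$ values and gradients. Gustafson et al. use these inequalities as a separation oracle for Vaidya's algorithm. They mention interior point methods as an alternative, for which a self-concordant barrier would be needed.

There is reason to hope for a much shorter description. Fefferman and Klartag (2009) compute trace norms up to a constant using well-separated pairs. Herbert-Voss, Hirn and McCollum (2017) use this idea to approximate the $\dot C^{1,1}$ seminorm within a constant in about $\sqrt n$ interior point iterations. Fefferman (2011) attains a factor $1+\varepsilon$ for $C^m$ norms with linear programs of size $n\varepsilon^{-O(d)}$. Senapati and Blanchet (2026) study constraint sparsification for convex regression. Moreover, auxiliary variables can shorten even an exact description of a convex set dramatically.

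We prove that for $d\ge3$ the pairwise description has optimal order, whatever the design. A barrier assembled from pieces of bounded parameter must then have parameter $\Omega(n^2)$, although the set has dimension $O(n)$. We also show that the form $n\varepsilon^{-O(d)}$ of the approximate constructions is necessary. We know of no earlier superlinear lower bound for these sets in the literature.

Our proofs start from the factorization method of Yannakakis (1991), extended to cones by Gouveia, Parrilo and Thomas (2013). The quadratic bounds use a fooling set (see Fiorini et al., 2013). Such a set has size at most the square of the rank (Dietzfelbinger et al., 1996), and Friesen et al. (2015) constructed matrices attaining this order. Fawzi (2019), Averkov (2019) and Saunderson (2020) rule out certain lifts over products of simple cones, and Saunderson asks for methods that bound the number of factors when lifts exist. Lemma 3 below is a quantitative substitute for his chains of faces. Barriers are applied to factorizations by Brown, Pashkovich and Tunçel (2025), and to sparsification by Saunderson (2025).

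Sections 1.1 and 1.2 give the definitions and upper bounds. Section 2.1 relates fooling sets to barrier parameters, and Section 2.2 treats arbitrary designs. Sections 2.3 and 2.4 treat approximate formulations for random designs. Section 3 discusses the scope of the results.

### 1.1 The Constraint Set

A *1-field* $P$ assigns an affine function $P_a$ to each $a\in E$. Write $J_af$ for the first-order Taylor polynomial of $f$ at $a$, and put

$$S_{ab}(P;z)=\tfrac12|z-a|^2+\tfrac12|z-b|^2-P_a(z)+P_b(z).$$

**Theorem 1 (Wells, 1973; Le Gruyer, 2009).** *There is a function $f:\mathbb R^d\to\mathbb R$ with $\operatorname{Lip}(\nabla f)\le1$ and $J_af=P_a$ on $E$ if and only if $S_{ab}(P;z)\ge0$ for all $a,b\in E$ and $z\in\mathbb R^d$.*

Let $K(E)$ be the set of these 1-fields. It is the constraint set $K_1(M)$ of Gustafson et al., scaled so that $M=1$. Its projection onto function values is

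$$V(E)=\{f|_E:\operatorname{Lip}(\nabla f)\le1\}.$$

Rigid motions and dilations of $E$ change both sets by linear isomorphisms. Minimizing $S_{ab}$ over $z$ shows that $K(E)$ is defined by

$$(P_a-P_b)\Big(\frac{a+b}2\Big)+\frac14|\nabla P_a-\nabla P_b|^2\le\frac14|a-b|^2,\qquad a\ne b.\tag{1}$$

### 1.2 Conic Formulations

All cones below are closed, convex and pointed, with nonempty interior. A *barrier of parameter $\nu$* for a cone $Q$ is a convex $C^3$ function $F$ on $\operatorname{int}Q$ that tends to infinity at the boundary and satisfies

$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad F(tx)=F(x)-\nu\log t,$$

where $\|h\|_x^2=F''(x)[h,h]$. We use these facts from Nesterov and Nemirovskii (1994, Chapter 2):

- **(B1)** If $\|h\|_x<1$, then $x+h\in\operatorname{int}Q$.
- **(B2)** We have $-F'(x)x=\nu$, and $\|h\|_x\le-F'(x)h$ for $h\in Q$.
- **(B3)** The dual cone $Q^*$ also has a barrier of parameter $\nu$.
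- **(B4)** Every cone has a barrier of parameter $O(\dim Q)$.

A *formulation* of a convex set $\mathcal C$ is a representation

$$\mathcal C=\{\Pi(w):L_\alpha(w)\in Q_\alpha,\ \alpha=1,\dots,N\}.$$

Here $w$ has any finite dimension, $\Pi$ and $L_\alpha$ are affine, and $Q_\alpha$ has a barrier $F_\alpha$ of parameter $\nu_\alpha$. The *size* of the formulation is $\sum_\alpha\nu_\alpha^2$. A linear inequality contributes $1$, a second-order cone of any dimension contributes $4$, and an $s\times s$ linear matrix inequality contributes $s^2$.

As is usual for interior point methods, we require a point $w$ with $L_\alpha(w)\in\operatorname{int}Q_\alpha$ for all $\alpha$. For the three kinds of cones just listed, this can always be arranged by passing to faces.

An *$\varepsilon$-formulation* of $V(E)$ is a formulation of some $\mathcal C$ with $V(E)\subset\mathcal C\subset(1+\varepsilon)V(E)$, and likewise for $K(E)$. Lower bounds for $V(E)$ also apply to $K(E)$, by projection.

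**Proposition 2.** *Fix $d$. The set $K(E)$ has*

1. *a formulation with $n(n-1)$ second-order cones;*
2. *for each integer $1\le g\le n/2$, a formulation with $O(n^2/g^2)$ cones of parameter $O(g)$;*
3. *for $0<\varepsilon<1$, an $\varepsilon$-formulation with $O(n\varepsilon^{-d})$ second-order cones of dimension $d+2$.*

*Proof.* Each inequality (1) is a second-order cone constraint of dimension $d+2$, and it is strict at $P=0$. This proves part 1.

For part 2, divide $E$ into $\lceil n/g\rceil$ groups of at most $g$ points, and impose (1) on the union of each two groups. Modulo the jets of affine functions, each such condition defines a convex body of dimension $O(g)$. Apply (B4) to the cone over it.

Part 3 is the usual argument with well-separated pairs. By Callahan and Kosaraju (1995), there is a list of $O(n\varepsilon^{-d})$ ordered pairs such that every pair $a\ne b$ has a listed pair $(a',b')$ with $|a-a'|,|b-b'|\le\varepsilon|a-b|$. Suppose $P$ satisfies (1) on the list, and let $\Gamma$ be least with $P\in\Gamma K(E)$.

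Put $D^2=\frac12|z-a|^2+\frac12|z-b|^2$, so that $|a-b|,|z-a|\le2D$. Then

$$|P_a(z)-P_{a'}(z)|\le\Gamma\big(\tfrac12|a-a'|^2+|a-a'||z-a|\big)\le6\varepsilon\Gamma D^2,$$

and likewise for $b$. Also $P_{a'}(z)-P_{b'}(z)\le(1+2\varepsilon)^2D^2$. Theorem 1 gives $\Gamma\le(1+2\varepsilon)^2+12\varepsilon\Gamma$. Now replace $\varepsilon$ by a small constant multiple of itself. ∎

## 2 Lower Bounds

Suppose an affine function $r$ is nonnegative on $\mathcal C$. Append the trivial constraint $1\ge0$ to the formulation, which increases its size by one. Conic duality then provides vectors $\lambda_\alpha\in Q_\alpha^*$ with

$$r(\Pi(w))=\sum_\alpha\langle\lambda_\alpha,L_\alpha(w)\rangle\qquad\text{for all }w.\tag{2}$$

We will find many valid inequalities and show that a single cone can be essential to only a few of them. We write $\lambda\preceq\mu$ when $\mu-\lambda$ lies in the dual cone under discussion.

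### 2.1 Fooling Sets and Barrier Parameters

For $R,\delta>0$, let $\kappa=\log(1+R/\delta)/\log(1+R)$.

**Lemma 3.** *Let $Q$ have a barrier of parameter $\nu$. Suppose that $\lambda_1,\dots,\lambda_h\in Q^*$, that $\sum_i\lambda_i\preceq\Sigma$, and that*

$$\lambda_i\not\preceq R\sum_{j<i}\lambda_j+\delta\Sigma\qquad\text{for every }i.$$

*Then $h\le\kappa\nu$.*

*Proof.* Since $Q^*$ is closed, adding a small interior vector to $\Sigma$ preserves the hypotheses. So assume $\Sigma\in\operatorname{int}Q^*$. Let $F$ be the barrier from (B3), and put $\sigma_i=(\delta/R)\Sigma+\sum_{j\le i}\lambda_j$.

By hypothesis, $\sigma_{i-1}-\lambda_i/R\notin Q^*$. At $x=\sigma_{i-1}+t\lambda_i$, properties (B1) and (B2) therefore give

$$-F'(x)\lambda_i\ge\|\lambda_i\|_x\ge\frac1{t+1/R}.$$

Integrating over $t\in[0,1]$ yields $F(\sigma_{i-1})-F(\sigma_i)\ge\log(1+R)$.

On the other hand, $\sigma_h\preceq(1+R/\delta)\sigma_0$, and $F$ is decreasing for $\preceq$ by (B2). Hence $F(\sigma_0)-F(\sigma_h)\le\nu\log(1+R/\delta)$. Compare the two estimates. ∎

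Let $I=\{1,\dots,p\}\times\{1,\dots,q\}$. For an entry $e=(i,j)$, define

$$T(e)=\{(i,j'):j'>j\}\ \cup\ \{(i',j'):i'\ne i,\ j'\le j\}.$$

**Lemma 4.** *Let $r_e$, $e\in I$, be affine functions that are nonnegative on $\mathcal C$. Suppose that for each $e$ there is $x_e\in\mathcal C$ with*

$$r_e(x_e)>R\sum_{e'\in T(e)}r_{e'}(x_e)+\delta\sum_{e'\in I}r_{e'}(x_e).\tag{3}$$

*Then every formulation of $\mathcal C$ has size at least $pq/\kappa^2-1$.*

*Proof.* Let $\lambda_{e\alpha}$ be the vectors in (2) for $r_e$, and put $\Sigma_\alpha=\sum_e\lambda_{e\alpha}$. Charge $e$ to $\alpha$ if

$$\lambda_{e\alpha}\not\preceq R\sum_{e'\in T(e)}\lambda_{e'\alpha}+\delta\Sigma_\alpha.$$

Every $e$ is charged to some $\alpha$. Otherwise, take a feasible $w$ with $\Pi(w)=x_e$. Pairing with $L_\alpha(w)$ and summing over $\alpha$ would contradict (3).

Fix $\alpha$. List the entries charged to it in one row, in order of decreasing $j$. All predecessors of an entry $e$ lie in $T(e)$, so Lemma 3 bounds the length of the list by $\kappa\nu_\alpha$.

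Next choose one charged entry from each row that has one, and list these in order of nondecreasing $j$. Again all predecessors of $e$ lie in $T(e)$, so there are at most $\kappa\nu_\alpha$ such rows.

Thus at most $\kappa^2\nu_\alpha^2$ entries are charged to $\alpha$. Sum over $\alpha$, including the trivial constraint. ∎

### 2.2 Exact Formulations for an Arbitrary Design

We need a 1-field at which quadratically many inequalities are tight, and whose jets can be tilted independently. Ours comes from a function that is a saddle inside a cylinder and bends downward along the rays leaving it.

Write $z=(t,v)\in\mathbb R^k\times\mathbb R^l$ with $k+l=d$, and let $f_0(z)=\frac12(|v|^2-|t|^2)$. Consider a finite set

$$E'=A_1\sqcup\dots\sqcup A_p\sqcup B$$

whose points $a=(t_a,v_a)$ satisfy $|t_a|\le2$. Given $\omega_1,\dots,\omega_p\in\mathbb R^l$, put $\bar v_a=\omega_i$ on $A_i$ and $\bar v_a=v_a$ on $B$. Assume that, for some $0<\eta\le1$,

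$$2(v_b-\omega_i)\cdot(\omega_i-\bar v_a)\ge7\eta\qquad\text{for }b\in A_i,\ a\in E'\setminus A_i.\tag{4}$$

Define the quadratics $g_a(z)=f_0(z)-|v-\bar v_a|^2$ and the 1-field $P^0_a=J_ag_a$.

To perturb $P^0$, we use the convex function

$$\phi(x)=\begin{cases}0,&x\le-\eta/4,\\(x+\eta/4)^2,&|x|\le\eta/4,\\ \eta x,&x\ge\eta/4.\end{cases}$$

Take a unit vector $u\in\mathbb R^k$, a number $|\tau|\le\frac12$ and signs $\chi\in\{\pm1\}^p$. With $x(t)=u\cdot t-\tau$, define

$$G_a=\begin{cases}0,&a\in A_i,\ \chi_i=1,\\ \eta x,&a\in A_i,\ \chi_i=-1,\\ J_a(\phi\circ x),&a\in B.\end{cases}$$

**Lemma 5.** *The fields $P^0$ and $P^0+G$ belong to $K(E')$. Moreover, $S_{ab}(P^0;(t_b,\omega_i))=0$ for $a\in A_i$ and $b\in B$.*

*Proof.* The Hessian of $g_a$ is minus the identity, so $P_a^0=g_a+\frac12|\cdot-a|^2$. Hence $S_{ab}(P^0;z)=|z-b|^2+g_b(z)-g_a(z)$. Completing the square gives

$$S_{ab}(P^0;z)=|t-t_b|^2+|v-\bar v_a-v_b+\bar v_b|^2+m_{ab},$$

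where $m_{ab}=2(v_b-\bar v_b)\cdot(\bar v_b-\bar v_a)$. This number is zero if $b\in B$ or if $a,b$ lie in the same $A_i$, and is at least $7\eta$ otherwise. The claims about $P^0$ follow.

For $P^0+G$, it suffices to show that $G_a(t)-G_b(t)\le|t-t_b|^2+m_{ab}$.

If $b\in B$, then $G_a\le\phi\circ x\le G_b+|t-t_b|^2$, because $\phi$ is convex and $\phi'$ is 2-Lipschitz. If $a,b$ lie in the same $A_i$, then $G_a=G_b$.

For the remaining case, note that each tangent line of $\phi$ has slope in $[0,\eta]$ and intercept in $[0,\eta^2/16]$. So $|\nabla G_a|\le\eta$ and $|G_a(0)|\le\eta$ for every $a$. Therefore

$$G_a(t)-G_b(t)\le6\eta+2\eta|t-t_b|\le7\eta+|t-t_b|^2.\qquad∎$$

We can now prove the first main result.

**Theorem 6.** *Let $d\ge3$, and let $E\subset\mathbb R^d$ be any set of $n\ge2$ points. Every formulation of $K(E)$ satisfies*

$$\sum_\alpha\nu_\alpha^2\ge\lfloor n^2/4\rfloor-1.$$

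*Proof.* Take $k=1$. Choose the $t$-direction neither parallel nor orthogonal to any difference of two points of $E$. Then the $t_a$ are distinct, and so are the $v_a$.

Since $l\ge2$, we can choose the origin of $\mathbb R^l$ outside all lines through two of the $v_a$ and all their bisecting hyperplanes. The norms $|v_a|$ are then distinct, as are the directions $v_a/|v_a|$. Dilate so that $|t_a|<\frac12$.

Choose $\rho$ so that $p=\lfloor n/2\rfloor$ points $a_1,\dots,a_p$ have $|v|>\rho$, and the other $q=\lceil n/2\rceil$ points have $|v|<\rho$. Let $B=\{b_1,\dots,b_q\}$ consist of the latter, with $t$-coordinates $s_1<\dots<s_q$. Put

$$A_i=\{a_i\},\qquad\omega_i=\rho\,v_{a_i}/|v_{a_i}|.$$

The left side of (4) equals $2(|v_b|/\rho-1)(\rho^2-\omega_i\cdot\bar v_a)$, which is positive. So (4) holds for all small $\eta$.

The affine functions $r_{ij}(P)=S_{a_ib_j}(P;(s_j,\omega_i))$ are nonnegative on $K(E)$ and vanish at $P^0$. Given $e=(i,j)$, take $u=1$ and $\tau\in(s_j,s_{j+1})$, where $s_{q+1}=\frac12$. Let $\chi_i=-1$ and let all other signs be $1$. For small $\eta$, the field $x_e=P^0+G\in K(E)$ satisfies

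$$r_{i'j'}(x_e)=\begin{cases}\eta(\tau-s_{j'})_+,&i'=i,\\ \eta(s_{j'}-\tau)_+,&i'\ne i.\end{cases}$$

This is positive at $e$ and zero on $T(e)$. Thus (3) holds with one fixed $\delta>0$ and every $R$. Apply Lemma 4 and let $R\to\infty$, so that $\kappa\to1$. ∎

By Proposition 2, the order $n^2$ is attained at every scale of the parameters $\nu_\alpha$, from constant to linear in $n$.

The proof also controls the barrier $\Phi(w)=\sum_\alpha F_\alpha(L_\alpha(w))$ of the formulation. Its parameter $\vartheta$ is the least constant such that $(\Phi'(w)h)^2\le\vartheta\,\Phi''(w)[h,h]$ for all $w$ and $h$. In general, $\vartheta$ can be smaller than $\sum_\alpha\nu_\alpha$.

**Corollary 7.** *In the setting of Theorem 6, if $\nu_\alpha\le\nu$ for all $\alpha$, then $\vartheta\ge(\lfloor n^2/4\rfloor-1)/\nu^2$.*

*Proof.* Choose a feasible $w^0$ with $\Pi(w^0)=P^0$. Let $N_0$ count the $\alpha$ with $L_\alpha(w^0)\in\partial Q_\alpha$, and delete all other constraints. The point $w^0$ remains a local minimizer of each $r_{ij}\circ\Pi$, hence a global one. So the proof of Theorem 6 applies to the reduced formulation, and $N_0\nu^2\ge\lfloor n^2/4\rfloor-1$.

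It remains to show that $\vartheta\ge N_0$, and we may assume $N_0\ge1$. Let $g(t)=\Phi(w^0+t(w^1-w^0))$, where $w^1$ is strictly feasible. By (B1), $g''(t)\ge N_0/t^2$, so $-g'(t)\ge N_0/t-O(1)$ as $t\downarrow0$. For small $t$ we also have $(-1/g')'\ge1/\vartheta$. Integrating from zero gives $-g'(t)\le\vartheta/t$. ∎

### 2.3 Constraining Function Values Rather Than 1-Fields

The fitted values depend only on $V(E)$, which might have a smaller formulation than $K(E)$. We show that in the sampling model of Gustafson et al. the order is the same, even for close approximations.

From now on, $E$ is an i.i.d. sample whose density is at least $\rho_{\min}>0$ on the unit ball. The idea is to replace each jet by the values on a small cluster of sample points.

We use two templates, writing $\mathbf e_i$ for standard basis vectors. The first, $Z$, has coordinates $(t,y,h)\in\mathbb R^k\times\mathbb R^{l-1}\times\mathbb R$. It consists of $z_0=(0,0,1)$ and the points $(\pm\mathbf e_i,2)$ with $\mathbf e_i\in\mathbb R^{d-1}$. The second is $Z'=Z_1\cup Z_2\subset\mathbb R^k\times\mathbb R^l$, where

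$$Z_1=\{(0,\pm\mathbf e_j):j\le l\},\qquad Z_2=\{(-\mathbf e_i,0),\ (\mathbf e_i,\pm\mathbf e_j/2):i\le k,\ j\le l\}.$$

A *perturbation* of a template moves each point by at most $\delta_0$.

**Lemma 8.** *There are $\delta_0\in(0,\frac15]$ and $C_0$, depending only on $d$, with the following properties.*

1. *For each perturbation of $Z$ and each $\|s\|_1\le\frac12$, there is a linear functional $\Lambda^-$ of the values on it such that $\Lambda^-(g)\le g(s,0,0)$ for every convex $g$.*
2. *Each perturbation of $Z'$ contains a point $(s,v_0)$ with this property: for each $|v|\le4$, there is a linear functional $\Lambda^+$ of the values on the perturbation such that $g(s,v)\le\Lambda^+(g)$ for every differentiable $g$ that is convex in $t$ and concave in $v$.*

*The coefficients of $\Lambda^\pm$ have $\ell^1$-norm at most $C_0$. Both inequalities are equalities for affine $g$.*

*Proof.* The last claim follows by applying each inequality to $g$ and $-g$.

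The point $z_0$ is the midpoint of $(s,0,0)$ and $(-s,0,2)$. It is therefore interior to the convex hull of $(s,0,0)$ and $Z\setminus\{z_0\}$. By compactness in $s$, this persists for small $\delta_0$. Write the perturbed $z_0$ as a convex combination of these points. The $h$-coordinate shows that $(s,0,0)$ has weight at least $\frac13$. Rearranging Jensen's inequality proves part 1.

For part 2, introduce variables $\sigma_a\in\mathbb R^k$ for $a\in Z_1$ and $\psi_b\in\mathbb R^l$ for $b\in Z_2$, and the linear forms

$$\ell_{ab}(\sigma,\psi)=\sigma_a\cdot(t_b-t_a)-\psi_b\cdot(v_a-v_b).$$

We claim that, for the unperturbed template, these forms are all nonpositive only at $(\sigma,\psi)=0$.

Suppose they are all nonpositive. Fix $i\le k$ and put $b_0=(-\mathbf e_i,0)$. The inequalities for $b_0$ say that $(\sigma_a)_i\ge-\psi_{b_0}\cdot v_a$. For $b=(\mathbf e_i,\pm\mathbf e_j/2)$, write $v_b=\sum_a\mu_av_a$ with positive weights summing to one. Averaging the inequalities for $b$ gives

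$$-\psi_{b_0}\cdot v_b\le\sum_a\mu_a(\sigma_a)_i\le0.$$

Varying $b$ shows that $\psi_{b_0}=0$. Then the numbers $(\sigma_a)_i$ are nonnegative with a nonpositive average, so they vanish. Hence $\sigma=0$. Finally, $\psi_b\cdot(v_a-v_b)\ge0$ for all $a$ forces $\psi_b=0$, since $v_b$ is interior to the convex hull of the $v_a$. This proves the claim.

By compactness, there are $\gamma,\delta_0>0$ such that $\max_{a,b}\ell_{ab}\ge\gamma|(\sigma,\psi)|$ for every perturbation. Equivalently, the convex hull of the forms contains the ball of radius $\gamma$.

Let $b_0=(s,v_0)$ now be the perturbed point $(-\mathbf e_1,0)$. The form $\psi_{b_0}\cdot(v-v_0)$ has norm at most $5$. It therefore equals $\sum\mu_{ab}\ell_{ab}$ with $\mu_{ab}\ge0$ and $\sum\mu_{ab}=5/\gamma$.

Substitute $\sigma_a=\nabla_tg(a)$ and $\psi_b=\nabla_vg(b)$. Since

$$g(a)+\sigma_a\cdot(t_b-t_a)\le g(t_b,v_a)\le g(b)+\psi_b\cdot(v_a-v_b),$$

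we have $\ell_{ab}\le g(b)-g(a)$. Consequently,

$$g(s,v)\le g(b_0)+\psi_{b_0}\cdot(v-v_0)\le g(b_0)+\sum\mu_{ab}\big(g(b)-g(a)\big).$$

The right side is the required functional. ∎

The next lemma finds linearly many clusters of each kind in the sample.

**Lemma 9.** *Let $1\le k\le(d-1)/2$, $0<\beta\le1/(16k)$ and $m=\lceil n^{1/k}\rceil$. There are constants $C_1=C_1(d)$ and $c=c(d,\beta,\rho_{\min})>0$ such that the following holds for large $n$, with probability at least $1-e^{-cn}$.*

*There are integers $p,q\in[cn,n]$, distinct grid points $\bar s_1,\dots,\bar s_q\in(4km)^{-1}\{0,\dots,m-1\}^k$, points $s_j$ with $|s_j-\bar s_j|\le\beta/m$, and affine functions $r_{ij}$ on $\mathbb R^E$, $(i,j)\in I$, such that:*

1. *For each $\varepsilon\ge0$, we have $r_{ij}+\varepsilon'\ge0$ on $(1+\varepsilon)V(E)$, where $\varepsilon'=C_1m^2\varepsilon/\beta$.*
2. *For each unit vector $u$, each $|\tau|\le\frac12$ and each $\chi\in\{\pm1\}^p$, there is $f\in V(E)$ such that, with $x_j=u\cdot s_j-\tau$,*

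$$|r_{ij}(f)-(\chi_ix_j)_+|\le\operatorname{err}_j:=C_1\frac\beta m\,\mathbf 1\{|x_j|<3\beta/m\}.$$

*Proof.* Dilate so that the density is bounded below on the ball of radius $5$.

*Placing the templates.* Put $\theta=n^{-1/(l-1)}\ge1/m$, and take a maximal $\theta$-separated set of unit vectors $\omega\in\mathbb R^l$. It has order $n$ elements. For each one, choose a linear isometry $O:\mathbb R^{l-1}\to\omega^\perp$ and place $Z$ by the map

$$(t,y,h)\mapsto\big(t,\ (1+h)\omega+\theta Oy/16\big).$$

For each grid point $\bar s$, place $Z'$ by the map

$$(t,v)\mapsto\big(\bar s+\beta t/(2m),\ v/4\big).$$

Call the image of the $\delta_0$-ball about a template point a *cell*. Points in cells of the second kind satisfy $|t-\bar s|\le\beta/m$, $\|t\|_1\le\frac12$ and $|v|\le\frac12$.

In a cell of the first kind, $|t|\le2$ and $v-\omega=h\omega+y'$, with $h\ge\frac45$, $y'\perp\omega$ and $|y'|\le\theta/8$. For another chosen unit vector $\omega'$, and for $|v'|\le\frac12$, it follows that

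$$\begin{aligned}2(v-\omega)\cdot(\omega-\omega')&\ge\tfrac45|\omega-\omega'|^2-\tfrac\theta4|\omega-\omega'|\ge\theta^2/2,\\ 2(v-\omega)\cdot(\omega-v')&\ge\tfrac45-\tfrac18\ge\theta^2/2.\end{aligned}\tag{5}$$

All cells are disjoint. The only case needing comment is a common point of cells for $\omega$ and $\omega'$. There, adding the first line of (5) to its counterpart would give $-2|\omega-\omega'|^2\ge\theta^2$.

*Finding clusters.* Each cell has probability at least $c'/n$. Shrink the cells to have exactly this probability. A given collection of $g=O(1)$ cells contains exactly one sample point in each cell with probability

$$n(n-1)\cdots(n-g+1)\,(c'/n)^g(1-gc'/n)^{n-g},$$

which is bounded below. So the expected number of placed templates of either kind with all cells occupied is at least a constant times $n$.

Changing one observation changes each count by at most one. By McDiarmid's inequality, a count falls $t$ below its mean with probability at most $e^{-2t^2/n}$. With the stated probability we thus obtain clusters $A_1,\dots,A_p$ of the first kind and $B_1,\dots,B_q$ of the second, with $p,q\ge cn$.

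*Defining the inequalities.* Let $\omega_i$ be the unit vector of $A_i$. Put $B=\bigcup_jB_j$ and $\eta=\beta/(14m^2)$. Then (5) implies (4). Write $f^0(a)=P_a^0(a)$.

Suppose $\operatorname{Lip}(\nabla f)\le1$. The function $f-f_0+|v-\omega_i|^2$ is convex and agrees with $f-f^0$ on $A_i$. The function $f-f_0$ is convex in $t$, concave in $v$, and agrees with $f-f^0$ on $B_j$. Each placement map preserves the relevant property.

Let $s_j$ be the $t$-coordinate of the point of $B_j$ distinguished in Lemma 8. That lemma gives functionals with

$$\Lambda^-_{ij}(f-f^0)\le(f-f_0)(s_j,\omega_i)\le\Lambda^+_{ij}(f-f^0).$$

Hence $r_{ij}(f)=\eta^{-1}(\Lambda_{ij}^+-\Lambda_{ij}^-)(f-f^0)$ is nonnegative on $V(E)$. Since $f^0$ is bounded, $r_{ij}(0)\le C_1m^2/\beta$. Part 1 follows from

$$r_{ij}((1+\varepsilon)f)=(1+\varepsilon)r_{ij}(f)-\varepsilon r_{ij}(0).$$

For part 2, extend the field $P^0+G$ of Lemma 5 to a function $f$ by Theorem 1. On $A_i$ the difference $f-f^0$ is affine, so $\Lambda^-_{ij}(f-f^0)=\eta x_j\mathbf 1\{\chi_i=-1\}$.

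On $B_j$ the difference equals $\phi(x(t))$, and $|x(t)-x_j|\le2\beta/m$. If $|x_j|\ge3\beta/m$, it agrees there with an affine function, and $\Lambda^+_{ij}(f-f^0)=\eta(x_j)_+$. Otherwise its values lie in $[0,5\eta\beta/m]$. Part 2 follows if $C_1\ge5C_0+3$. ∎

**Theorem 10.** *Let $d\ge3$. There is $c=c(d,\rho_{\min})>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, every $\varepsilon$-formulation of $V(E)$ with $0\le\varepsilon\le cn^{-8}$ has size at least $cn^2$.*

*Proof.* Apply Lemma 9 with $k=1$ and $\beta=1/32$, so that $m=n$. Order the $s_j$ increasingly. For $e=(i,j)$, take $u=1$ and $\tau=\bar s_j+1/(8n)$, and let $\chi_i$ be the only negative sign.

Every $|x_{j'}|$ is at least $3/(32n)$, so all error terms vanish. At the resulting point of $V(E)$, we have $r_e\ge3/(32n)$, $r_{e'}=0$ on $T(e)$, and $r_{e'}\le1$ on $I$.

Apply Lemma 4 to the functions $r_{ij}+\varepsilon'$, with $R=64n^3$ and $\delta=1/R$. Then $\kappa\le2$, and the right side of (3) is at most

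$$64n^5\varepsilon'+\frac{1+\varepsilon'}{64n}.$$

Since $\varepsilon'=32C_1n^2\varepsilon$, this is less than $3/(32n)$ when $c$ is small. The size is therefore at least $pq/4-1$. ∎

### 2.4 Dependence on the Accuracy and the Dimension

Proposition 2 gives a subquadratic formulation as soon as $\varepsilon\gg n^{-1/d}$. We now show that in high dimension a nearly quadratic size is needed already at $\varepsilon\approx n^{-8/d}$.

At this accuracy the errors in (3) are too large, so we average over the rows instead. The following lemma uses weights that are conic analogues of leverage scores.

**Lemma 11.** *Let $Q$ have a barrier of parameter $\nu$. Let $\mu_1,\dots,\mu_p\in Q^*$, $\zeta>0$ and $N\ge1$. There is a set $X$ of at most $2\nu^2\zeta^{-2}\log(4N)$ indices such that, whenever $-\mu_i\preceq\Delta_i\preceq\mu_i$, independent uniform signs $\chi_i$ satisfy*

$$\mathbb P\Big[\sum_{i\notin X}\chi_i\Delta_i\not\preceq\zeta\sum_i\mu_i\Big]\le\frac1{2N}.$$

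*Proof.* Let $F$ be the barrier from (B3), and take an interior point $\Sigma\succeq\sum_i\mu_i$. By (B2), the weights $\ell_i=-F'(\Sigma)\mu_i$ are nonnegative and sum to at most $\nu$. Writing $\Delta_i$ as the difference of the two vectors $(\mu_i\pm\Delta_i)/2\in Q^*$ also gives $\|\Delta_i\|_\Sigma\le\ell_i$.

Let $X=\{i:\ell_i>\zeta^2/(2\nu\log4N)\}$. It has the required cardinality, and

$$\sum_{i\notin X}\|\Delta_i\|_\Sigma^2\le\frac{\zeta^2}{2\log4N}.$$

Hoeffding's inequality in Hilbert space (Pinelis, 1994) states that

$$\mathbb P\Big[\Big\|\sum\chi_i\Delta_i\Big\|\ge\zeta\Big]\le2\exp\Big(-\frac{\zeta^2}{2\sum\|\Delta_i\|^2}\Big).$$

Together with (B1), it shows that $\sum_{i\notin X}\chi_i\Delta_i\preceq\zeta\Sigma$ with probability at least $1-1/(2N)$.

Now let $\Sigma\to\sum_i\mu_i$ along a sequence on which $X$ is constant. The conclusion passes to the limit, because $Q^*$ is closed and there are finitely many sign vectors. ∎

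**Theorem 12.** *Let $d\ge15$ and $k=\lfloor(d-1)/2\rfloor$. There is $c=c(d,\rho_{\min})>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, every $\varepsilon$-formulation of $V(E)$ with $0\le\varepsilon\le cn^{-4/k}$ satisfies*

$$\sum_\alpha\nu_\alpha^2\dim Q_\alpha\ge\frac{c\,n^{2-6/k}}{\log n}.$$

*Proof.* Apply Lemma 9 with a constant $\beta=\beta(d)$ to be fixed below. Constants written $C$ depend on $d$ but not on $\beta$. Put $\zeta=\beta^2/m^2$, and choose $c$ so that $\varepsilon'\le\zeta$. We may assume that the number $N$ of constraints, including the trivial one, is at most $n^2$.

*A subspace for each row.* Let $\lambda_{ij\alpha}$ be the vectors in (2) for $r_{ij}+\varepsilon'$. For each $\alpha$, apply Lemma 11 to $\mu_{i\alpha}=\sum_j\lambda_{ij\alpha}$, obtaining a set $X_\alpha$.

Let $W_i\subset\mathbb R^q$ be spanned by the affine functions of $s_j$ and by all vectors $(\langle\lambda_{ij\alpha},y\rangle)_j$ with $i\in X_\alpha$ and $y\in Q_\alpha$. Then

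$$\sum_i\dim W_i\le(k+1)p+\frac{2\log4N}{\zeta^2}\sum_\alpha\nu_\alpha^2\dim Q_\alpha.\tag{6}$$

*These subspaces approximate ridge functions.* Fix $u$ and $\tau$. Put $\Delta_{i\alpha}=\sum_j\operatorname{sgn}(x_j)\lambda_{ij\alpha}$, with $\operatorname{sgn}(0)=1$. By a union bound, some $\chi$ satisfies

$$\sum_{i\notin X_\alpha}\chi_i\Delta_{i\alpha}\preceq\zeta\sum_i\mu_{i\alpha}\qquad\text{for all }\alpha.\tag{7}$$

Take the corresponding $f$ from Lemma 9 and a feasible $w$ with $\Pi(w)=f$. Define

$$\varrho_{ij}=\sum_{\alpha:\,i\notin X_\alpha}\langle\lambda_{ij\alpha},L_\alpha(w)\rangle,$$

so that $0\le\varrho_{ij}\le r_{ij}(f)+\varepsilon'\le C$. Pairing (7) with $L_\alpha(w)$ and summing gives $\sum_{ij}\chi_i\operatorname{sgn}(x_j)\varrho_{ij}\le C\zeta pq$. The terms with a negative sign have $\varrho_{ij}\le\varepsilon'+\operatorname{err}_j$. Hence

$$\sum_{ij}\varrho_{ij}\le C\zeta pq+2p\sum_j\operatorname{err}_j.\tag{8}$$

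By (2), the vector with entries $2(r_{ij}(f)+\varepsilon'-\varrho_{ij})-\chi_ix_j$ belongs to $W_i$. Its entries are bounded by $C$, and they differ from $|x_j|$ by at most $2(\operatorname{err}_j+\varepsilon'+\varrho_{ij})$.

Let $D_i(u,\tau)$ be the distance from $(|x_j|)_j$ to $W_i\cap[-C,C]^q$ in the norm $q^{-1}\|\cdot\|_1$. Since $\int\operatorname{err}_j\,d\tau\le6C_1\zeta$, inequality (8) gives

$$\frac1p\sum_i\int_{-1/2}^{1/2}D_i(u,\tau)\,d\tau\le C\zeta\qquad\text{for every }u.\tag{9}$$

*Such subspaces are large.* We pass to plane waves, as in Barron's (1993) lower bound for linear approximation. Consider the $m^k$ frequencies $\xi\in8\pi k\{1,\dots,m\}^k$, each with $|\xi|\le Cm$. Average (9) over $u=\xi/|\xi|$. By Markov's inequality, there is a row $i$ such that

$$\frac1{m^k}\sum_\xi\int_{-1/2}^{1/2}D_i(\xi/|\xi|,\tau)\,d\tau\le C\zeta,\qquad\dim W_i\le\frac3p\sum_{i'}\dim W_{i'}.$$

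Differentiating twice shows that

$$e^{\mathrm i|\xi|x}+\frac{|\xi|^2}2\int_{-1/2}^{1/2}|x-\tau|\,e^{\mathrm i|\xi|\tau}\,d\tau$$

is affine in $x\in[-\frac12,\frac12]$. Substitute $x=u\cdot s_j$. In the integral, replace the vector $(|u\cdot s_j-\tau|)_j$ by a measurably chosen nearest point of $W_i\cap[-C,C]^q$.

This produces an $m^k\times q$ matrix $A$ with rows in the complexification of $W_i$. The differences $|A_{\xi j}-e^{\mathrm i\xi\cdot s_j}|$ are at most $Cm^2$, and their average is at most $Cm^2\zeta=C\beta^2$.

Let $H_{\xi j}=e^{\mathrm i\xi\cdot\bar s_j}$. Its columns are distinct characters of $(\mathbb Z/m\mathbb Z)^k$, so its operator norm is $m^{k/2}$. Also $|H_{\xi j}-e^{\mathrm i\xi\cdot s_j}|\le C\beta$. Fix $\beta$ so small that the average of $|A_{\xi j}-H_{\xi j}|$ is at most $\frac12$. Then $\|A\|_F^2\le Cm^{k+2}q$, and

$$\tfrac12m^kq\le|\operatorname{tr}H^*A|\le m^{k/2}\sqrt{\operatorname{rank}A}\ \|A\|_F.$$

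Thus $\dim W_i\ge\operatorname{rank}A\ge q/(Cm^2)$. The left side of (6) is therefore at least $pq/(Cm^2)$, which dominates $(k+1)p$ for large $n$. Substituting $\zeta=\beta^2/m^2$ completes the proof. ∎

## 3 Discussion

For $d\ge3$ and every design, the least size of a formulation of $K(E)$ lies between $\lfloor n^2/4\rfloor-1$ and $4n(n-1)$. For random designs, $V(E)$ has the same order. Corollary 7 settles the barrier question of Gustafson et al. for sums of barriers of bounded parameter: the logarithmic barrier for (1) has the optimal order $n^2$. Its standard guarantee of $O(n)$ Newton steps per digit of accuracy cannot be improved by a reformulation within this class.

For approximate formulations, suppose that $n\varepsilon^{-\gamma}(\log n)^{O(1)}$ cones of bounded dimension always suffice. Theorem 10 forces $\gamma\ge1/8$ for every $d\ge3$, so the dependence on $1/\varepsilon$ cannot be logarithmic. Theorem 12 forces $\gamma\ge(d-14)/8$, while Proposition 2 attains $\gamma=d$. The optimal exponent is therefore $\Theta(d)$, although we have not determined its constant.

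These bounds concern formulations that may depend on $E$ and $M$ but serve all responses $y$. They are not running time bounds for methods that generate constraints adaptively, such as Vaidya's algorithm. For $d=1$, adjacent pairs suffice, since interpolants on consecutive intervals can be joined. Our construction needs at least two directions transverse to the axis of the cylinder, and the case $d=2$ remains open.
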